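# Pareto-Optimality of Balinski Cuts on the Integer Hull: A Facet Criterion and an Exact Complexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Watson and Rogers (2007) proved that no Benders cut dominates the Balinski cut for the uncapacitated facility location problem. Here the comparison is widened to all cuts that are valid at integer points. Suppose that there are no three plants of which each is strictly the most expensive of the three for some customer. Then every Balinski cut defines a facet of the integer hull of the master problem, so no valid cut dominates it. This condition is also necessary if the conclusion is to survive the deletion of plants. For arbitrary costs and any facility vector with $k$ of $m$ plants open, a closed-form cut is given that is exact at the vector and defines a face of the integer hull of dimension at least $\min\{m,\max\{k,m-k\}+1\}$. Unless P = NP, no polynomial-time rule can guarantee a larger dimension at any level $2\le k\le m-2$, even for metric costs.

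**Keywords**—Integer programming, Facility location, Benders decomposition, Facets, Computational complexity

## 1. INTRODUCTION

A firm that plans a distribution system must weigh the cost of opening plants against the cost of supplying customers from them. The Uncapacitated Facility Location Problem (UFLP) is the basic model of this decision. In the decomposition of Benders (1962), a master problem proposes a set of plants. A subproblem then returns a cut, which bounds the shipping cost from below and is exact for the proposed set. Many such cuts are usually available.

Balinski (1965) chose a cut by a closed formula. Magnanti and Wong (1981) introduced Pareto-optimal cuts and showed how to obtain them from core points, and Watson and Rogers (2007) proved that the Balinski cut is always Pareto-optimal. Sherali and Lunday (2013) obtained nondominated cuts by perturbation. Pearce and Forbes (2017) proved Pareto-optimality of analytic cuts for a location and network design model, and Fischetti et al. (2017) solved large UFLP instances with directly computed cuts. Conforti and Wolsey (2019) and Brandenberg and Stursberg (2021) generated facets with one linear program. For the UFLP, the optimality and facet guarantees in these works refer to the linear relaxation.

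A cut, however, need only be valid at integer points. The Balinski cut is one of the two submodular inequalities of Nemhauser and Wolsey (1981). With $k\ge2$ of $m$ plants open, these two inequalities guarantee faces of the integer hull of dimensions $m-k$ and $k$. Chen et al. (2024) showed that submodular inequalities describe the hull for a single customer who uses one facility, and obtained facets in a more general model by sequential lifting. Chen and Luedtke (2021) strengthened cuts on small sets of variables. Deng and Xie (2024) identified facet-defining Lagrangian cuts with extreme points of a dual optimal set. Fang et al. (2026) used a disjunctive linear program to produce cuts that can dominate Magnanti–Wong cuts. For submodular functions, Iyer and Bilmes (2015) showed that testing the validity of a *given* exact cut is NP-hard. This does not determine how strong a cut can be *constructed* efficiently.

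In this paper, the theorem of Watson and Rogers is strengthened in two ways, and the second strengthening is shown to be best possible.

1. If the costs contain no cyclic triple (Definition 3), every Balinski cut defines a facet of the integer hull. The condition is necessary for this to hold after every deletion of plants. It admits NP-hard classes of instances.
2. For arbitrary costs, a closed-form exact cut attains dimension at least $\min\{m,\max\{k,m-k\}+1\}$ on the integer hull. For $k\ge2$ it is a Benders cut, takes linear time, and also defines a facet of the projected linear relaxation.
3. For $2\le k\le m-2$, it is NP-hard to find a valid exact cut of dimension at least $\max\{k,m-k\}+2$, or one that no valid cut dominates.

The model is described in Section 2 and a family of closed-form cuts in Section 3. The first two results are proven in Section 4 and the third in Section 5. Section 6 contains a summary and open questions.

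## 2. THE FACILITY LOCATION MODEL AND ITS DECOMPOSITION

Let $N=\{1,\dots,m\}$, $m\ge2$, be the set of plants, and let $j=1,\dots,n$ index the customers. The shipping costs are $c_{ij}\ge0$ and the fixed costs are $f_i\ge0$. Write $y(A)=\sum_{i\in A}y_i$ and $s^+=\max\{s,0\}$.

**Problem UFLP**

$$\min\ \sum_{i,j}c_{ij}x_{ij}+\sum_i f_iy_i\quad\text{s.t.}\quad \sum_i x_{ij}=1,\quad 0\le x_{ij}\le y_i,\quad y_i\in\{0,1\}. \tag{1}$$

Let $Y$ be the set of nonzero binary vectors, each identified with its set $T$ of open plants. The shipping cost of $T$ is

$$g(T)=\sum_j\min_{i\in T}c_{ij}. \tag{2}$$

A *cut* is an inequality $z\ge\ell(y)$ with $\ell$ affine. It is *valid* if $\ell\le g$ on $Y$, and *exact* at $T$ if $\ell(T)=g(T)$. The master problem minimizes $z+\sum_if_iy_i$ over $y\in Y$, subject to the cuts found so far. Placing the fixed costs in the cuts instead would add the same term to each cut and change none of the results.

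For $y\in\operatorname{conv}Y=\{y\in[0,1]^m:y(N)\ge1\}$, let $\varphi(y)$ be the least shipping cost in Eq. (1) with $y$ fixed. Then $\varphi=g$ on $Y$. By duality, $\varphi(y)$ is the value of the following problem.

**Problem DS**

$$\max_{v\in\mathbb R^n}\ \ell_v(y),\qquad \ell_v(y)=\sum_j\Big[v_j-\sum_i(v_j-c_{ij})^+y_i\Big]. \tag{3}$$

The multipliers of $x_{ij}\le y_i$ have been set to their best values $(v_j-c_{ij})^+$. The valid cuts $z\ge\ell_v(y)$ are the *Benders cuts*. Two polyhedra will be considered, the projected linear relaxation and the integer hull:

$$E_{LP}=\{(y,z):y\in\operatorname{conv}Y,\ z\ge\varphi(y)\},\qquad E=\operatorname{conv}\{(y,z):y\in Y,\ z\ge g(y)\}.$$

Both have dimension $m+1$. For a given $v$, put

$$L_j=\{i:c_{ij}<v_j\},\qquad U_j=\{i:c_{ij}\le v_j\}.$$

The $j$th term of Eq. (3) is concave in $v_j$, with left slope $1-y(L_j)$ and right slope $1-y(U_j)$. This gives the standard optimality condition

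$$\ell_v(y)=\varphi(y)\iff y(L_j)\le1\le y(U_j)\ \text{ for all } j. \tag{4}$$

In particular, the cut is exact at $T$ if and only if $T$ meets every $U_j$ and contains at most one plant of every $L_j$.

## 3. THE THEORY FOR GENERALIZED BALINSKI CUTS

Fix $\bar y\in Y$, with open plants $S$, closed plants $C=N\setminus S$, and *level* $k=|S|$. For each customer $j$, let $q(j)$ be a cheapest open plant and let $\bar v_j=c_{q(j)j}$.

Choose any $X\subseteq N$ with $|S\cup X|\ge2$, and put

$$R_j=\begin{cases}S\cup X,& q(j)\in X,\\ N,& q(j)\notin X.\end{cases}$$

Let $r(j)$ be a cheapest plant for $j$ in $R_j\setminus\{q(j)\}$. The Benders cut with

$$v_j=\max\{\bar v_j,\ c_{r(j)j}\} \tag{5}$$

is denoted $B(S,X)$. It is computed in $O(mn)$ operations. The Balinski cut is $B(S,N)$, in which the penalty $v_j-\bar v_j$ for closing $q(j)$ is measured against all other plants. For general $X$, the penalty for an open plant of $X$ is measured against $S\cup X$ only.

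Eq. (5) gives $q(j),r(j)\in U_j$. It also shows that each customer satisfies one of two alternatives:

$$\big[\,v_j=\bar v_j\text{ and }L_j\subseteq C\,\big]\qquad\text{or}\qquad\big[\,v_j>\bar v_j\text{ and }L_j\cap R_j=\{q(j)\}\,\big]. \tag{6}$$

In both cases

$$L_j\cap S\subseteq\{q(j)\}\subseteq U_j, \tag{7}$$

so $B(S,X)$ is exact at $S$.

## 4. PARETO-OPTIMALITY ON THE INTEGER HULL

**Definition 1.** A cut $\ell'$ *dominates* $\ell$ if $\ell'\ge\ell$ on $Y$, with strict inequality somewhere. A Benders cut is *Pareto-optimal* if no Benders cut dominates it. A valid cut is *integer Pareto-optimal* if no valid cut dominates it.

**Definition 2.** Consider a valid cut that is exact at $S$. Its *dimension* is the affine dimension of the set of points of $Y$ at which it is exact. This is the dimension of the face of $E$ that it defines. The cut *settles* plant $i$ if it is exact at some $y\in Y$ with $y_i\ne\bar y_i$.

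The dimension is at most the number of settled plants. Moreover,

$$\text{dimension }m\text{ (a facet of }E)\ \Longrightarrow\ \text{integer Pareto-optimal}\ \Longrightarrow\ \text{all plants are settled}. \tag{8}$$

For the first implication, a valid $\ell'\ge\ell$ agrees with $\ell$ at $m+1$ affinely independent points, and hence equals $\ell$. For the second, suppose $i$ is not settled. Then $\ell(y)+\varepsilon|y_i-\bar y_i|$ is affine on $Y$, is valid for small $\varepsilon>0$, and dominates $\ell$.

Three theorems follow. The first concerns the linear relaxation and contains the result of Watson and Rogers as the case $X=N$. Its proof uses the core-point argument of Magnanti and Wong (1981), with points close to $\bar y$ in the spirit of Sherali and Lunday (2013). The other two concern the integer hull.

**Theorem 1.** Every cut $B(S,X)$ defines a facet of $E_{LP}$ and is Pareto-optimal.

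**Proof.** Let $\varepsilon=1/(4m)$. Give the plants of $C\cap X$, $S\cap X$, $C\setminus X$ and $S\setminus X$ the ranks $\rho=1,2,3,4$, respectively. For each plant $i$ of rank $\rho$, choose $\delta_i\in(\varepsilon^\rho,2\varepsilon^\rho)$. Then $\delta(N)<1/2$, and each $\delta_i$ exceeds the sum of $\delta$ over all plants of larger rank. Put $y_i=1-\delta_i$ on $S$ and $y_i=\delta_i$ on $C$. These points fill an open box.

Fix $j$. If $r(j)$ is open, then $y_{q(j)}+y_{r(j)}>1$. If $r(j)$ is closed, its rank is smaller than that of $q(j)$, and the same inequality holds. Hence $y(U_j)>1$. In particular, the box lies in the interior of $\operatorname{conv}Y$.

Under the first alternative of Eq. (6), $y(L_j)<1/2$. Under the second, either $L_j=\{q(j)\}$, or $q(j)$ has rank 2 and all other members of $L_j$ have rank 3. Thus $y(L_j)<1$ in every case.

By Eq. (4), $\ell_v=\varphi$ on the box, so the cut defines a facet of $E_{LP}$. A Benders cut that is at least $\ell_v$ on $Y$ lies between $\ell_v$ and $\varphi$ on the box, and therefore equals $\ell_v$. ∎

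**Definition 3.** Three plants form a *cyclic triple* if each of them is strictly more expensive than the other two for some customer.

This pattern underlies the three-cycle inequalities of the UFLP polytope (Guignard (1980), Cho et al. (1983)). Its absence is a form of the "not worst" value restriction of Sen (1966).

**Theorem 2.** Let $Z\subseteq N$.

(a) If $|S\cup Z|\ge2$ and no cyclic triple in $Z$ has exactly one open plant, then $B(S,Z)$ has dimension at least $|Z|$.

(b) If $k\ge2$ and no cyclic triple in $Z$ has exactly one closed plant, then $B(S,S\cap Z)$ has dimension at least $|Z|$.

In both cases, any valid cut that dominates the stated cut has the same coefficient of $y_i$ for every $i\in Z$.

**Proof.** It suffices to find exact points whose differences from $\bar y$ span the coordinate subspace $\mathbb R^Z$, because a dominating valid cut is exact at the same points.

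(a) Here $R_j\supseteq S\cup Z$ for all $j$. By Eq. (6), a subset of $S\cup Z$ can contain two plants of $L_j$ only if $v_j=\bar v_j$ and both plants are closed. Hence the cut is exact at $S\cup\{p\}$ for every $p\in C\cap Z$.

Now let $q\in S\cap Z$. The set $(S\cup Z)\setminus\{q\}$ meets every $U_j$: it contains $q(j)$ if $q(j)\ne q$, and it contains $r(j)$ if $q(j)=q$. Choose an inclusion-minimal $P\subseteq C\cap Z$ such that

$$T=(S\setminus\{q\})\cup P$$

meets every $U_j$. It is claimed that the cut is exact at $T$.

If not, some $L_j$ with $v_j=\bar v_j$ contains distinct $p,p'\in P$. Then $c_{pj},c_{p'j}<\bar v_j\le c_{qj}$, so $q$ is strictly the most expensive of $q,p,p'$ for customer $j$.

By minimality, some customer $j'$ has $T\cap U_{j'}=\{p\}$. Since $q(j')\in S\cap U_{j'}$, it follows that $q(j')=q$. Thus $q,p\in U_{j'}$ and $p'\notin U_{j'}$, so $p'$ is strictly the most expensive of the three for $j'$. Exchanging $p$ and $p'$ gives a customer for whom $p$ is strictly the most expensive. Hence $\{q,p,p'\}$ is a cyclic triple in $Z$ with exactly one open plant, a contradiction.

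The differences from $\bar y$ that have been obtained are the unit vectors $e_p$ for $p\in C\cap Z$, and one vector $-e_q+\sum_{p\in P}e_p$ for each $q\in S\cap Z$. They span $\mathbb R^Z$.

(b) Put $X=S\cap Z$. If $q(j)\in X$, then $R_j=S$, so $r(j)$ is a second open plant in $U_j$. Together with Eq. (7), this shows that the cut is exact at $S\setminus\{q\}$ for every $q\in X$.

Now let $p\in C\cap Z$, and define

$$Q=\{q(j):\ j\text{ is a customer with }q(j),p\in L_j\},\qquad T=(S\setminus Q)\cup\{p\}.$$

If $q(j),p\in L_j$, then Eq. (6) gives $p\notin R_j$, so $q(j)\in X$. Hence $Q\subseteq X$. By Eq. (7) and the definition of $Q$, the set $T$ contains at most one plant of each $L_j$.

Suppose that $T$ misses some $U_j$. Then $q=q(j)\in Q\subseteq X$, so $q'=r(j)$ is open and also belongs to $Q$. Since $p\notin U_j$, plant $p$ is strictly the most expensive of $p,q,q'$ for $j$.

Since $q\in Q$, some customer $j'$ has $q(j')=q$ and $q,p\in L_{j'}$. Eq. (7) gives $q'\notin L_{j'}$, so $q'$ is strictly the most expensive of the three for $j'$. The same argument applies with $q$ and $q'$ exchanged. This produces a cyclic triple in $Z$ with exactly one closed plant, a contradiction.

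The cut is therefore exact at $T$. The vectors $-e_q$ for $q\in X$, and $e_p-\sum_{q\in Q}e_q$ for $p\in C\cap Z$, span $\mathbb R^Z$. ∎

Call an instance obtained by retaining at least two of the plants, possibly all of them, a *subinstance*.

**Corollary 1.** The following statements are equivalent.

(i) There is no cyclic triple.

(ii) In every subinstance, every Balinski cut defines a facet of the integer hull.

(iii) In every subinstance, every Balinski cut is integer Pareto-optimal.

**Proof.** Condition (i) passes to subinstances, so Theorem 2(a) with $Z=N$ gives (ii). Eq. (8) shows that (ii) implies (iii).

If (i) fails, retain only a cyclic triple $\{q,p,p'\}$ and form the Balinski cut at $S=\{q\}$. By Eq. (5), the three customers of Definition 3 have $L_j=\{p,p'\}$, $U_{j'}=\{q,p\}$ and $U_{j''}=\{q,p'\}$. An exact set without $q$ would have to contain both $p$ and $p'$, which $L_j$ forbids. Thus $q$ is not settled, and (iii) fails by Eq. (8). ∎

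Under condition (i), no lifting or disjunctive procedure can produce a cut that dominates a Balinski cut. The condition holds for demand-weighted distances on a tree, since among three plants the one nearest their median is never strictly the farthest from a customer. For trees, the linear relaxation is already known to be exact (Kolen (1983)).

The condition also covers hard instances. Given a triangle-free graph, create a plant with fixed cost 1 for each vertex. For each edge, create a customer with cost 0 at its two ends and cost 2 elsewhere. There is no cyclic triple, and the UFLP is the vertex cover problem, which is NP-hard on these graphs (Poljak (1974)). For the five-cycle, the relaxation has value $5/2$ and the optimum is $3$, so $E\ne E_{LP}$.

Level one, which Theorem 2(b) excludes, is handled by a different formula. The resulting cut need not be a Benders cut.

**Theorem 3.** Let $g_i=\sum_jc_{ij}$ and $\mu=\max_{i\ne i'}\sum_j\max\{c_{ij},c_{i'j}\}$. The cut

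$$z\ge\mu+\sum_i(g_i-\mu)y_i \tag{9}$$

is valid, is exact at every vector of level one, and defines a facet of $E$.

**Proof.** Exactness at level one is immediate. For $i\notin T$ and $i'\in T$,

$$g(T)-g(T\cup\{i\})\le\sum_j(c_{i'j}-c_{ij})^+=\sum_j\max\{c_{ij},c_{i'j}\}-g_i\le\mu-g_i.$$

Validity follows by induction on $|T|$. Equality holds throughout when $T=\{i'\}$ and the pair $i,i'$ attains $\mu$. That pair and the $m$ singletons are affinely independent. ∎

**Corollary 2.** For arbitrary costs and every $\bar y\in Y$, a valid cut that is exact at $\bar y$ and has dimension at least

$$D(m,k)=\min\{m,\ \max\{k,m-k\}+1\} \tag{10}$$

is available in closed form. For $k\ge2$, it is a Benders cut, defines a facet of $E_{LP}$, and takes $O(mn)$ operations. For $k=1$, it takes $O(m^2n)$ operations.

**Proof.** For $k=1$ use Theorem 3. For $k=m$ use Theorem 2(a) with $Z=N$. Otherwise choose $p\in C$ and $q\in S$. Every triple in $Z=S\cup\{p\}$ has at least two open plants, so Theorem 2(a) gives dimension at least $k+1$. Every triple in $Z=C\cup\{q\}$ has at least two closed plants, so Theorem 2(b) gives dimension at least $m-k+1$. Take the cut with the larger bound and apply Theorem 1. ∎

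The two usual choices $B(S,N)$ and $B(S,S)$ do not achieve Eq. (10). Let $2\le k\le m-2$ and $d=m-k$. Take one customer for each pair of plants, with cost 0 on that pair and cost 1 elsewhere. If $P\subseteq C$ is opened and $Q\subseteq S$ is closed, the two cuts have the values

$$\tbinom d2-(d-1)|P|\qquad\text{and}\qquad\tbinom d2+d|Q|-(m-1)|P|.$$

The true cost $\binom{d+|Q|-|P|}{2}$ is at least $\binom d2+\theta(|Q|-|P|)$ for both $\theta=d-1$ and $\theta=d$. Hence the first cut settles no open plant and the second settles no closed plant. At $k=m-2$, for example, the Balinski cut has dimension 2, while the cut of Corollary 2 has dimension at least $m-1$.

## 5. COMPUTATIONAL COMPLEXITY RESULTS

It will now be shown that Eq. (10) cannot be improved in polynomial time, by Benders cuts or by any other valid cuts, unless P = NP. The following gap theorem is used. It was proven by Feige and Kilian (1998) under randomized reductions and derandomized by Zuckerman (2007).

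**Gap theorem.** For every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish between two cases for a graph $G$ on $m$ vertices: (I) every independent set has at most $m^\varepsilon$ vertices; (II) $G$ can be colored with at most $m^\varepsilon$ colors.

**Theorem 4.** Let $k=k(m)$ be computable in time polynomial in $m$, with $2\le k\le m-2$ for all $m\ge4$. Put $K=\max\{k,m-k\}$. Unless P = NP, there is no polynomial-time algorithm that, given an instance with $m$ plants and a set $S$ of $k$ plants, always returns a valid cut that is exact at $S$ and settles at least $K+2$ plants. This holds even for metric costs that are polynomially bounded integers.

Such a cut always exists, because $K+2\le m$ and $(\bar y,g(\bar y))$ lies on a nonvertical facet of $E$.

**Proof.** Take $\varepsilon=1/7$, and let $G$ be a graph with vertex set $N$. Put $t=\lceil m^{1/7}\rceil$ and $\Lambda=40t^6$. Graphs of bounded size can be examined directly, so assume

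$$m>30\Lambda+6. \tag{11}$$

An instance will be built in which the coefficients of any cut as in the theorem distinguish Case I from Case II.

*Step 1: the instance.* Let $S$ be any $k$ vertices and $C=N\setminus S$. Divide $S$ into blocks $S_1,S_2,S_3$ whose sizes differ by at most one. Divide $C$ into blocks $C_1,C_2,C_3$ in the same way. Empty blocks are allowed. Two plants are *in conflict* if they are both open or both closed, and in addition they are adjacent in $G$ or lie in different blocks.

A customer of type $(F,w)$ has cost 0 at the plants of $F$ and cost $w$ elsewhere. With $M=16t^3$, create these customers:

1. $(\{p,q\},w_{pq})$ for all $a,b$ and all $p\in C_a$, $q\in S_b$, where $w_{pq}=1$ if $a=b$ and $w_{pq}=4t$ otherwise;
2. $(\{i,i'\},M)$ for each pair in conflict;
3. one customer $(C,3t)$;
4. $(\{q,q'\}\cup C_b,M)$ for each $b$ and each pair $\{q,q'\}\subseteq S_b$.

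Adding $M$ to every cost places all costs in $[M,2M]$ and makes them metric. This changes $g$ only by a constant, so the addition is ignored below.

Write $T=(S\setminus Q)\cup P$ with $P\subseteq C$ and $Q\subseteq S$. Let $e(\cdot)$ count the pairs in conflict within a set, and define

$$w(P,Q)=\sum_{p\in P,\,q\in Q}w_{pq},\qquad \kappa(P,Q)=e(P)+e(Q)+\sum_{b:\,P\cap C_b=\emptyset}\binom{|Q\cap S_b|}{2},$$

$$h(P,Q)=w(P,Q)-3t(|P|-1)^+-M\kappa(P,Q). \tag{12}$$

Then $g(T)=\lambda(T)-h(P,Q)$ for an explicit affine function $\lambda$. To check this, let $\xi_i$ indicate membership in $P\cup Q$.

- A customer of the first kind pays $w_{pq}(\xi_q-\xi_p\xi_q)$.
- One of the second kind pays $M\xi_q\xi_{q'}$ for an open pair, and $M(1-\xi_p-\xi_{p'}+\xi_p\xi_{p'})$ for a closed pair.
- The customer of the third kind pays $3t(1-|P|)+3t(|P|-1)^+$.
- Those of the fourth kind together pay $M$ times the last sum in $\kappa$.

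Any cut exact at $S$ can be written as $\ell(T)=\lambda(T)-u(P\cup Q)$, where $u\in\mathbb R^N$ is read from its coefficients. The cut is valid if and only if

$$u(P\cup Q)\ge h(P,Q) \tag{13}$$

for all $(P,Q)\ne(\emptyset,S)$, and it is exact where equality holds. Assume from now on that it is valid. Since $k\ge2$, Eq. (13) applies whenever $|P\cup Q|=1$, and it gives $u\ge0$. Define

$$A=\{p\in C:u_p\le4t\},\qquad s_b=\min\{t,|A\setminus C_b|\},$$

$$B=\bigcup_{b=1}^3\big\{q\in S_b:u_q\le\max\{1,4ts_b\}\big\}. \tag{14}$$

These sets are computable from the cut in polynomial time.

*Step 2: in Case I, every settled plant lies in $A\cup B$.* Let the cut be exact at $(P,Q)$. Then $h(P,Q)=u(P\cup Q)\ge0$. It must be shown that $P\subseteq A$ and $Q\subseteq B$.

Independent sets have at most $t$ vertices, so Turán's theorem gives $|P|^2\le2t\,e(P)+t|P|$. Since $t|P|\le(t^2+|P|^2)/2$, it follows that $|P|^2\le4t\,e(P)+t^2$. The same holds for $Q$. Therefore

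$$w(P,Q)\le2t(|P|^2+|Q|^2)\le8t^2\kappa(P,Q)+4t^3.$$

If $\kappa(P,Q)\ge1$, this is less than $M\kappa(P,Q)$, contrary to $h(P,Q)\ge0$. Thus $\kappa(P,Q)=0$. Hence $P$ and $Q$ are independent, each lies in one block, and $|P|,|Q|\le t$.

If $P$ or $Q$ is empty, then $h(P,Q)\le0$, so $u$ vanishes on $P\cup Q$ and the claim holds. Otherwise let $P\subseteq C_a$ and $Q\subseteq S_b$.

Suppose $a=b$. Then $0\le h(P,Q)\le t|P|-3t(|P|-1)$ forces $P=\{p\}$. Thus $u_p\le h(P,Q)=|Q|\le t$. For $q\in Q$, Eq. (13) at $(P,Q\setminus\{q\})$ reads $|Q|-u_q\ge|Q|-1$, so $u_q\le1$. Hence $P\subseteq A$ and $Q\subseteq B$.

Suppose $a\ne b$. Then $\kappa(P,Q)=0$ forces $Q=\{q\}$. For $p\in P$, Eq. (13) gives

$$u_p\le h(P,Q)-h(P\setminus\{p\},Q)\le4t.$$

So $P\subseteq A\setminus C_b$ and $|P|\le s_b$. Finally, $u_q\le h(P,Q)\le4t|P|\le4ts_b$, and thus $q\in B$.

*Step 3: two consequences of validity in Case II.* Call a set *large* if it has more than $\Lambda$ plants. Since $G$ is $t$-colorable, every large set contains an independent set $I$ with $|I|>40t^5$.

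**Claim 1.** If $A\cap C_a$ is large, then $|B\setminus S_a|\le1$.

Otherwise take such an $I\subseteq A\cap C_a$ and a pair $Q\subseteq B\setminus S_a$. Then $\kappa(I,Q)\le2$, and $u_q\le4t^2$ for $q\in Q$. Eq. (13) gives

$$4t|I|+8t^2\ \ge\ 8t|I|-3t|I|-32t^3.$$

Hence $|I|\le40t^2$, a contradiction.

**Claim 2.** If $B\cap S_b$ is large and $|A|\ge2$, then $A\cap C_b=\emptyset$.

Otherwise choose $P\subseteq A$ as follows. If $s_b\ge1$, take one plant of $A\cap C_b$ and $s_b$ plants of $A\setminus C_b$. If $s_b=0$, take two plants of $A$, both of which lie in $C_b$. For $q\in S_b$, the value $w(P,\{q\})$ is then $1+4ts_b$ or $2$, respectively. By Eq. (14),

$$w(P,\{q\})\ge u_q+1\qquad\text{for all }q\in B\cap S_b.$$

Take an independent $I\subseteq B\cap S_b$ with $|I|>40t^5$. Since $|P|\le t+1$ and $P$ meets $C_b$, one has $\kappa(P,I)=e(P)\le t^2$ and $u(P)\le8t^2$. Eq. (13) gives

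$$8t^2+u(I)\ \ge\ u(I)+|I|-3t^2-16t^5.$$

Hence $|I|\le27t^5$, a contradiction.

*Step 4: in Case II, $|A|+|B|\le K+1$.* Suppose that $|A|+|B|\ge K+2$. Since $|A|,|B|\le K$, both sets have at least two plants.

If some $A\cap C_a$ and some $B\cap S_b$ are both large, then Claim 1 is contradicted when $a\ne b$, and Claim 2 when $a=b$.

If no $B\cap S_b$ is large, then $|A|\ge K-3\Lambda$. Thus $|C\setminus A|\le3\Lambda$ and $|C|\ge m/2-3\Lambda$. By Eq. (11),

$$|A\cap C_a|\ge|C|/3-1-3\Lambda\ge m/6-4\Lambda-1>\Lambda\qquad(a=1,2,3).$$

Any two plants of $B$ both lie outside one of the three blocks $S_a$, contrary to Claim 1.

If no $A\cap C_a$ is large, the same count shows that every $B\cap S_b$ is large. Claim 2 then gives $A=\emptyset$, again a contradiction.

*Step 5: conclusion.* Run the supposed algorithm on the instance and compute $A$ and $B$. In Case I, Step 2 gives $|A|+|B|\ge K+2$. In Case II, Step 4 gives $|A|+|B|\le K+1$. The two cases are thus distinguished in polynomial time, so P = NP. ∎

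**Corollary 3.** Assume P ≠ NP, and consider valid cuts exact at a given facility vector, for arbitrary costs. At the levels $1$, $m-1$ and $m$, a facet of $E$ can be found in polynomial time. At every level $k(m)$ covered by Theorem 4, the largest dimension that a polynomial-time rule can guarantee is $D(m,k)$, and no such rule always returns an integer Pareto-optimal cut.

**Proof.** At the three extreme levels $D(m,k)=m$, so Corollary 2 gives a facet. At the other levels it gives dimension at least $D(m,k)=K+1$. A cut of larger dimension settles at least $K+2$ plants, and by Eq. (8) so does an integer Pareto-optimal cut. Theorem 4 applies to both. ∎

## 6. SUMMARY AND FUTURE RESEARCH DIRECTIONS

The Balinski cut was compared with all valid cuts for the UFLP master problem. In the absence of cyclic triples, it defines a facet of the integer hull. For arbitrary costs, a closed formula gives an exact cut of dimension at least $\min\{m,\max\{k,m-k\}+1\}$. Unless P = NP, no polynomial amount of lifting, disjunctive programming or reformulation improves this worst-case guarantee.

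These results concern the strength of a single cut, and no claim is made about solution times. An experimental study of the choice of $X$ in $B(S,X)$ would therefore be useful. It also remains to determine the threshold for Euclidean costs in the plane, and for master problems with a cardinality or budget constraint.

## REFERENCES

1. Balinski, M.L. (1965). Integer programming: Methods, uses, computation. *Management Science*, 12(3): 253-313.
2. Benders, J.F. (1962). Partitioning procedures for solving mixed-variables programming problems. *Numerische Mathematik*, 4: 238-252.
3. Brandenberg, R. and Stursberg, P. (2021). Refined cut selection for Benders decomposition: Applied to network capacity expansion problems. *Mathematical Methods of Operations Research*, 94: 383-412.
4. Chen, R. and Luedtke, J. (2021). Sparse multi-term disjunctive cuts for the epigraph of a function of binary variables. arXiv:2111.07855.
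5. Chen, W.-K., Zhang, W.-Y., Wang, Y.-R., Gelareh, S., and Dai, Y.-H. (2024). An efficient branch-and-cut approach for large-scale competitive facility location problems with limited choice rule. arXiv:2406.05775.
6. Cho, D.C., Johnson, E.L., Padberg, M.W., and Rao, M.R. (1983). On the uncapacitated plant location problem. I: Valid inequalities and facets. *Mathematics of Operations Research*, 8(4): 579-589.
7. Conforti, M. and Wolsey, L.A. (2019). "Facet" separation with one linear program. *Mathematical Programming*, 178: 361-380.
8. Deng, H. and Xie, W. (2024). On the ReLU Lagrangian cuts for stochastic mixed integer programming. arXiv:2411.01229.
9. Fang, K., Byeon, G., and Yang, H. (2026). Integral-valid cuts for Benders decomposition via Hamming disjunctions. arXiv:2612.38359.
10. Feige, U. and Kilian, J. (1998). Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57(2): 187-199.
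11. Fischetti, M., Ljubić, I., and Sinnl, M. (2017). Redesigning Benders decomposition for large-scale facility location. *Management Science*, 63(7): 2146-2162.
12. Guignard, M. (1980). Fractional vertices, cuts and facets of the simple plant location problem. *Mathematical Programming Study*, 12: 150-162.
13. Iyer, R. and Bilmes, J. (2015). Polyhedral aspects of submodularity, convexity and concavity. arXiv:1506.07329.
14. Kolen, A. (1983). Solving covering problems and the uncapacitated plant location problem on trees. *European Journal of Operational Research*, 12(3): 266-278.
15. Magnanti, T.L. and Wong, R.T. (1981). Accelerating Benders decomposition: Algorithmic enhancement and model selection criteria. *Operations Research*, 29(3): 464-484.
16. Nemhauser, G.L. and Wolsey, L.A. (1981). Maximizing submodular set functions: Formulations and analysis of algorithms. *Annals of Discrete Mathematics*, 11: 279-301.
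17. Pearce, R.H. and Forbes, M. (2017). Disaggregated Benders decomposition and lazy constraints for solving the budget-constrained dynamic uncapacitated facility location and network design problem. arXiv:1703.06581.
18. Poljak, S. (1974). A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15: 307-309.
19. Sen, A.K. (1966). A possibility theorem on majority decisions. *Econometrica*, 34(2): 491-499.
20. Sherali, H.D. and Lunday, B.J. (2013). On generating maximal nondominated Benders cuts. *Annals of Operations Research*, 210: 57-72.
21. Watson, F.R. and Rogers, D.F. (2007). Pareto-optimality of the Balinski cut for the uncapacitated facility location problem. *International Journal of Operations Research*, 4(3): 155-164.
22. Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3: 103-128.
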